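# Damped Entropic Sliding: Optimal Acceleration under Similarity without Truncating the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy guarantee of the gradient-sliding method TIGER requires truncating the simplex at a level $\alpha<1/d$, and its communication bound grows like $\alpha^{-1/2}$. In its main application, entropic Wasserstein barycenters, the communicated correction also has a bounded gradient. We determine what this second kind of similarity is worth. Suppose that the objective is $\mu$-strongly convex relative to the entropy. Suppose also that the correction, which may be nonconvex, has relative curvature at most $\delta$ and gradient variation at most $\zeta\le\delta$. We prove that the dimension-free number of synchronized queries needed for relative accuracy $\varepsilon$ is
$$\Theta\Big(\Big(1+\sqrt{\delta/\mu}+\delta^{1/3}\zeta^{2/3}/\mu\Big)\log(1/\varepsilon)\Big).$$
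The upper bound needs no truncation and is attained by a sliding method with a multiplicative damping factor in its mirror step. The lower bound holds for all randomized methods once the leading factor exceeds an absolute constant. Full square-root acceleration is therefore possible exactly when $\zeta=O(\delta^{1/4}\mu^{3/4})$. For entropic barycenters we obtain an accelerated linear rate on the whole simplex, independent of the support size.

**Keywords:** distributed optimization; gradient sliding; relative smoothness; similarity; lower bounds; Wasserstein barycenters.

## 1. Introduction

We consider $n$ agents who jointly solve
$$\min_{x\in\mathcal X}\ \Phi(x):=F(x)+r(x),\qquad F(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1.1}$$
where $\mathcal X$ is a closed convex subset of the probability simplex $\Delta\subset\mathbb R^d$. Agent 1 is the server and can work with $q:=f_1+r$ for free. Each evaluation of the correction $p:=F-f_1$ and its gradient costs one synchronized query.

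Dvinskikh, Novitskii, Obzherin and Gasnikov [1] introduced TIGER to accelerate such problems in a Bregman geometry $\omega$. Their analysis requires the gradient of $\beta\omega-p$ to be cocoercive for a stabilization parameter $\beta$. For the entropy they verify this on the truncated simplex $\Delta^\alpha:=\{x\in\Delta:\min_jx_j\ge\alpha\}$. If
$$-\delta\nabla^2\omega\preceq\nabla^2p\preceq\delta\nabla^2\omega,\tag{1.2}$$
their results give $O\big((1+\sqrt{\delta/(\alpha\mu)})\log(1/\varepsilon)\big)$ queries, where $\mu$ is the relative strong-convexity parameter. The factor $\alpha^{-1/2}$ exceeds $\sqrt d$ and diverges as the truncation is removed.

The barycenter problem of [1] has a feature that this bound does not use. Every transport loss has the same logarithmic singularity at the boundary, so the singularities cancel in $p$ and $\nabla p$ is bounded. This does not rescue cocoercivity on the whole simplex, because $\nabla(\beta\omega-p)$ is then unbounded for every $\beta>0$. It does suggest a question.

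> Can similarity of gradients replace truncation, and how many queries are needed when both gradients and curvatures are similar?

Let $\zeta$ bound the variation of $\nabla p$. We show that the answer is governed by
$$\mathcal K:=\max\Big\{1,\ \sqrt{\delta/\mu},\ \delta^{1/3}\min\{\zeta,\delta\}^{2/3}/\mu\Big\}.\tag{1.3}$$

**Contributions.**

- **An accelerated method without truncation.** A total of $O(\mathcal K\log(1/\varepsilon))$ queries suffices, with absolute constants (Theorem 3.4). The new method allows a nonconvex correction, arbitrary convex constraints, and inexact local solves with a computable residual.
- **A matching lower bound.** Every randomized method needs $\Omega(\mathcal K\log(1/\varepsilon))$ queries in sufficiently high dimension (Theorem 4.1). No logarithmic factor separates the two bounds.
- **Acceleration for entropy-smooth Lipschitz functions.** A convex function that is $L$-smooth relative to the entropy and $G$-Lipschitz in $\ell_1$, with $G\le L/4$, can be minimized to error $O\big((L/K^2+L^{1/3}G^{2/3}/K)\log d\big)$ in $K$ steps (Proposition 5.1).
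- **Barycenters on the whole simplex.** We obtain a communication bound that contains neither $\alpha$ nor $d$ (Theorem 5.3).

### 1.1. Related work

**Distributed optimization under similarity.** Hessian similarity underlies DANE [2] and statistical preconditioning [3]. In Euclidean geometry, optimal gradient sliding [4] attains the square-root dependence that the lower bound of [5] shows to be necessary. TIGER [1] is the closest predecessor of this paper. We adopt its oracle model, its use of two queries per iteration, and its residual-based stopping of local solves.

**Relative smoothness and acceleration.** The Bregman gradient method converges under relative smoothness, with a linear dependence on the relative condition number [6, 7]. Acceleration is impossible for general kernels [8]. Aguirre and Ostrovskii [9] proved an $\Omega(L/K)$ bound for deterministic methods for the entropy itself, with a construction whose gradient scale and smoothness constant are comparable.

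Positive results require more structure, such as smoothness in a norm [10], triangle scaling [11], a generalized Cauchy–Schwarz condition [12], or bounded distortion of the geometry along the run [13]. Smoothness in $\ell_1$ is much stronger than (1.2), and the entropy has no uniform quadratic triangle-scaling gain on the simplex. Our additional assumption concerns only the range of $\nabla p$.

**Origins of the techniques.** Our local subproblem is a contracted proximal step in the sense of [14], followed by an extragradient correction [15]. The damping factor was suggested by second-order corrections of exponential weights in online learning [16]. Here the correction is built from the iterates, so that its cost telescopes.

The lower bound smooths a maximum of shifted affine functions, as in [17]. It uses the right Bregman–Moreau envelope [18], which was first used for this purpose in [9]. Its treatment of randomized methods is a coordinatewise analogue of the soft projection in [19].

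**Wasserstein barycenters.** Bounds polynomial in $1/\varepsilon$ are given in [20]. Like [1], we study linear convergence at fixed regularization. Our curvature estimate uses the Birkhoff–Hopf contraction [21], which is also the classical tool for Sinkhorn's algorithm [22].

**Organization.** Section 2 states the assumptions. Section 3 presents the method and Section 4 the lower bound. Section 5 treats convex objectives and barycenters, and Section 6 concludes. Complete proofs are in the appendices.

## 2. Preliminaries

### 2.1. Entropy geometry

Let $\Delta^\circ$ be the set of positive points of $\Delta$, and let $\omega(x)=\sum_jx_j\log x_j$. For a differentiable function $f$ put
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,$$
so that $D_\omega(y,x)=\mathrm{KL}(y\Vert x)$. Products, quotients, logarithms and inequalities between vectors are coordinatewise. Gradients on $\Delta$ are defined up to a constant vector, and we measure them by
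$$\operatorname{osc}(h):=\max_jh_j-\min_jh_j,\qquad \operatorname{Var}_v(h):=\sum_jv_j\big(h_j-\langle h,v\rangle\big)^2 .$$

### 2.2. Similarity

Write $\Phi=p+q$. The function $q$ is closed, convex, finite on $\mathcal X$, and equal to $+\infty$ elsewhere. The function $p$ is continuous on $\Delta$ and continuously differentiable on $\Delta^\circ$. A starting point $x_0\in\mathcal X\cap\Delta^\circ$ is given. Let $x^\star$ be a minimizer, let $\Phi^\star=\Phi(x^\star)$, and define
$$\mathcal Y:=\big(\tfrac12\mathcal X+\tfrac12\Delta\big)\cap\Delta^\circ .$$
Thus $\mathcal Y=\Delta^\circ$ when $\mathcal X=\Delta$, and $\mathcal Y=\Delta^{\alpha/2}$ when $\mathcal X=\Delta^\alpha$ with $\alpha>0$.

**Assumption 2.1 (Similarity of curvatures and gradients).** There are $\delta,\zeta>0$ such that, for all $x,y\in\mathcal Y$,
$$|D_p(y,x)|\le\delta\,\mathrm{KL}(y\Vert x),\qquad \operatorname{osc}\big(\nabla p(y)-\nabla p(x)\big)\le\zeta .$$

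For twice continuously differentiable $p$, the first inequality is (1.2). The second holds with $\zeta=4\sup_x\Vert\nabla F(x)-\nabla f_1(x)\Vert_\infty$.

**Assumption 2.2 (Relative strong convexity).** There is $\mu\ge0$ such that, for all $x\in\mathcal X\cap\Delta^\circ$, $y\in\mathcal X$ and $s\in\partial q(x)$,
$$\Phi(y)\ge\Phi(x)+\langle\nabla p(x)+s,y-x\rangle+\mu\,\mathrm{KL}(y\Vert x).$$

This holds whenever $\Phi-\mu\omega$ is convex. Except in Section 5.1, we take $\mu>0$ and measure the initial error by
$$B_0:=\Phi(x_0)-\Phi^\star+\mu\,\mathrm{KL}(x^\star\Vert x_0).$$

## 3. The damped sliding method

Sections 3.1–3.4 treat the case $\zeta\le\delta$. In the remaining case the ordinary Bregman proximal-gradient method turns out to be optimal.

### 3.1. Local subproblem

The method keeps an accepted point $v\in\mathcal X\cap\Delta^\circ$ and a mirror point $x\in\Delta^\circ$. Given $\tau\in(0,1)$ and $\eta>0$, it queries $y=(1-\tau)v+\tau x$. The server then considers
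$$\min_{z\in\Delta}\ \Big\{\langle\nabla p(y),z\rangle+\frac1\tau\,q\big((1-\tau)v+\tau z\big)+\frac1\eta\,\mathrm{KL}(z\Vert x)\Big\}.\tag{3.1}$$
We call $z\in\Delta^\circ$ a *$\xi$-solution* if $v^+:=(1-\tau)v+\tau z$ lies in $\mathcal X$ and, for some $s\in\partial q(v^+)$, the residual
$$e:=\nabla p(y)+s+\eta^{-1}\log(z/x)\tag{3.2}$$
satisfies $\operatorname{osc}(e)\le\xi$.

Such points exist. The objective in (3.1) is finite at the positive point $v$, and the entropy has infinite slope at the boundary. Hence the minimizer is positive, and its optimality condition says that it is a $0$-solution.

### 3.2. Controlling the model error

The model error is $h=\nabla p(v^+)-\nabla p(y)$. Curvature similarity controls its variance under $v$, whereas the mirror step pays for its variance under $z$. The ratios $z_j/v_j$ are unbounded, and this is the obstacle that truncation removes.

Our first lemma replaces cocoercivity, which a nonconvex $p$ need not satisfy.

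**Lemma 3.1 (Cocoercivity with an auxiliary vector).** *Let Assumption 2.1 hold with $\zeta\le\delta$. Let $v\in\mathcal X\cap\Delta^\circ$, let $a,b\in\Delta$ satisfy $a,b\ge\frac34v$, and put $h=\nabla p(b)-\nabla p(a)$. There is a vector $w$ with $\operatorname{osc}(w)\le\zeta$ such that*
$$\operatorname{Var}_v(w)\le\operatorname{Var}_v(h)\le11\delta\,\langle w,b-a\rangle .$$

The second lemma deals with the ratios $z_j/v_j$. It uses the step-size conditions
$$\tau\le\tfrac14,\qquad \delta\eta\tau\le\tfrac1{66},\qquad \delta\zeta^2\eta^3\le\tfrac1{1000}.\tag{3.3}$$

**Lemma 3.2 (Damped model-error bound).** *Let Assumption 2.1 hold with $\zeta\le\delta$, and let (3.3) hold. For any $v\in\mathcal X\cap\Delta^\circ$ and $x,z\in\Delta^\circ$, the corresponding $y$, $v^+$ and $h$ satisfy*
$$\eta\langle h,z\rangle+\log\sum_jz_j\exp(-\eta h_j)\,\frac{v_j}{v_j^+}\ \le\ \mathrm{KL}(z\Vert x).$$

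*Proof idea.* The factor $v_j/v_j^+$ produces a negative multiple of $\tau\sum_j(z_j-v_j)^2/v_j^+$. Since $h$ is bounded, this term pays for all coordinates where $z_j/v_j-1$ exceeds a threshold of order $\eta^2\zeta^2/\tau$. Lemma 3.1 handles the other coordinates at a cost proportional to that threshold. The last condition in (3.3) makes this cost affordable. Both lemmas are proved in Appendix A.

### 3.3. Algorithm

**Algorithm 1 (Damped entropic sliding).**

*Require:* $x_0=v_0\in\mathcal X\cap\Delta^\circ$; parameters $\mu,\delta,\zeta$; tolerance $\xi\ge0$; number of iterations $K$.

Set $\tau=1/(21\mathcal K)$ and $\eta=2\tau/((1-\tau)\mu)$. For $k=0,\dots,K-1$:

1. Synchronize at $y_k=(1-\tau)v_k+\tau x_k$.
2. Locally find a $\xi$-solution $z_k$ of (3.1), and set $v_{k+1}=(1-\tau)v_k+\tau z_k$.
3. Synchronize at $v_{k+1}$, and set $h_k=\nabla p(v_{k+1})-\nabla p(y_k)$.
4. Let $\widehat x_k\in\Delta^\circ$ be proportional to $z_k\exp(-\eta h_k)\,v_k/v_{k+1}$.
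5. Set $x_{k+1}=(1-\tau)\widehat x_k+\tau v_{k+1}$.

*Ensure:* $v_K$.

The damping factor $v_k/v_{k+1}$ holds back the coordinates in which the mirror point has run ahead of the accepted point. Its logarithm telescopes, so its cost over the whole run is one extra divergence $\mathrm{KL}(x^\star\Vert v_0)$.

### 3.4. Convergence guarantee

**Lemma 3.3 (Last-iterate bound).** *Let Assumptions 2.1 and 2.2 hold with $\zeta\le\delta$ and $\mu>0$. Then Algorithm 1 satisfies*
$$\mathcal L_K:=\Phi(v_K)-\Phi^\star+\frac\mu2\Big(\mathrm{KL}(x^\star\Vert x_K)+\mathrm{KL}(x^\star\Vert v_K)\Big)\le(1-\tau)^KB_0+\xi .$$

*Proof idea.* Lemma 3.2 bounds the normalizing constant in step 4. Together with relative strong convexity at $v_{k+1}$, it gives $\mathcal L_{k+1}\le(1-\tau)\mathcal L_k+\tau\xi$. See Appendix A.3.

### 3.5. Communication complexity

**Theorem 3.4 (Upper bound).** *Let Assumptions 2.1 and 2.2 hold with $\mu>0$. For every $\varepsilon>0$, a point $v\in\mathcal X$ with $\Phi(v)-\Phi^\star\le\varepsilon$ can be found with*
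$$O\big(\mathcal K\log(2+B_0/\varepsilon)\big)$$
*synchronized queries. The implied constant is absolute.*

*Proof.* If $\zeta\le\delta$, apply Lemma 3.3 with $\xi=\varepsilon/2$ and $K\ge21\mathcal K\log(2B_0/\varepsilon)$. This takes $2K$ queries. If $\zeta>\delta$, then $\mathcal K=\max\{1,\delta/\mu\}$, and Appendix A.4 shows that the Bregman proximal-gradient method attains the bound. ∎

**Table 1.** Communication bounds in entropy geometry for $\delta\ge\mu$. The last column gives the order of the factor multiplying $\log(1/\varepsilon)$.

| Method | Requirement beyond (1.2) | Queries |
|---|---|---|
| Bregman proximal gradient [6, 7] | none | $\delta/\mu$ |
| TIGER [1] | $\mathcal X=\Delta^\alpha$, $0<\alpha<1/d$ | $\sqrt{\delta/(\alpha\mu)}$ |
| **Algorithm 1** | gradient variation $\zeta\le\delta$ | $\sqrt{\delta/\mu}+\delta^{1/3}\zeta^{2/3}/\mu$ |
| **Lower bound (Theorem 4.1)** | the same class, large $d$ | $\sqrt{\delta/\mu}+\delta^{1/3}\zeta^{2/3}/\mu$ |

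## 4. A matching lower bound

A method knows $\mathcal X$, $q$, $x_0$ and all parameters. It may use randomness and unlimited local computation. A query at any $x\in\Delta^\circ$, feasible or not, returns $p(x)$ and $\nabla p(x)$. The output is a point $\bar x\in\mathcal X$.

**Theorem 4.1 (Lower bound).** *There is an absolute constant $c_0>0$ with the following property. Let $\delta,\zeta,\mu>0$ satisfy $\mathcal K\ge1/c_0$, and let $0<\varrho\le1/64$. There are a dimension $d$, a set $\mathcal X$ and a point $x_0$ such that, with $q=\mu\,\mathrm{KL}(\cdot\Vert x_0)$ on $\mathcal X$, the following holds. For every randomized method making at most*
$$c_0\,\mathcal K\log(1/\varrho)$$
*queries, there is a convex $p$, satisfying the inequalities of Assumption 2.1 on all of $\Delta^\circ$, for which*
$$\mathbb P\big(\Phi(\bar x)-\Phi^\star>\varrho B_0\big)\ge\tfrac12 .$$

The set $\mathcal X$ fixes the masses of $O(\log(1/\varrho))$ blocks of coordinates, and it is the whole simplex when $\varrho=1/64$. The instance has the form (1.1) with two agents, $f_1=\mu\,\mathrm{KL}(\cdot\Vert x_0)$, $f_2=f_1+2p$ and $r=0$.

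*Proof idea.* Give each coordinate a hidden sequence of $T$ random signs, which terminates at each step with probability $\theta^2$. The correction is a smoothed maximum of $T$ affine pieces of scale $G\lesssim\zeta$, one for each sign. A good solution avoids terminated coordinates and biases every sign by order $\theta$. This gains order $G\theta$ and costs order $\mu T\theta^2$ in entropy, so we take $\theta\asymp G/(\mu T)$.

Termination and a deterministic drift separate consecutive unseen pieces by order $G\theta(\theta^2+1/T)$. Smoothing perturbs them by order $G^2/\delta$. When the separation is larger, a query reveals only one new sign. This allows both $T\asymp\sqrt{\delta/\mu}$ and $T\asymp(\delta G^2)^{1/3}/\mu$. Chaining blocks of geometrically decreasing mass supplies the factor $\log(1/\varrho)$. Appendix B gives the proof.

Write $\kappa=\delta/\mu$ and $\zeta=\mu\kappa^a$, with $\kappa$ large. Theorems 3.4 and 4.1 show that the optimal dimension-free factor is

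- $\kappa^{1/2}$ for $a\le1/4$,
- $\kappa^{(1+2a)/3}$ for $1/4\le a\le1$,
- $\kappa$ for $a\ge1$.

## 5. Special cases and applications

### 5.1. Convex objectives

For $\mu=0$, replace step 5 of Algorithm 1 by $x_{k+1}=\widehat x_k$, take $\xi=0$, and use
$$A_0=\frac1\delta,\qquad \eta_k=\frac1{10}\min\Big\{\sqrt{A_k/\delta},\ (\delta\zeta^2)^{-1/3}\Big\},\qquad A_{k+1}=A_k+\eta_k,\qquad\tau_k=\frac{\eta_k}{A_{k+1}} .$$

**Proposition 5.1 (Convex rate).** *Under Assumptions 2.1 and 2.2 with $\zeta\le\delta$ and $\mu=0$, this method satisfies*
$$\Phi(v_K)-\Phi^\star=O\left(\Big(\frac{\delta}{K^2}+\frac{\delta^{1/3}\zeta^{2/3}}K\Big)\Big(\mathrm{KL}(x^\star\Vert x_0)+\frac{\Phi(x_0)-\Phi^\star}{\delta}\Big)\right).$$

The proof is in Appendix A.3. In particular, let $f$ be convex and $L$-smooth relative to $\omega$, with $\Vert\nabla f\Vert_\infty\le G\le L/4$. Taking $p=f$, $q=0$ on $\Delta$, $\delta=L$, $\zeta=4G$ and uniform $x_0$ gives the rate stated in the introduction. The $L/K$ barrier of [9] can therefore be passed when the Lipschitz constant is sufficiently small compared with $L$.

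### 5.2. Entropic Wasserstein barycenters

Fix $C\in\mathbb R_+^{d\times d}$, $\gamma>0$ and $a_1,\dots,a_n\in\Delta^\circ$. Let
$$W_\gamma(x,a):=\min_{\pi\ge0,\ \pi\mathbf 1=x,\ \pi^\top\mathbf 1=a}\Big\{\langle C,\pi\rangle+\gamma\sum_{j,\ell}\pi_{j\ell}\log\pi_{j\ell}\Big\}.$$
Take $f_i=W_\gamma(\cdot,a_i)$, $r=0$ and $\mathcal X=\Delta^\alpha$, where $\alpha=0$ is now allowed. Let $\Vert C\Vert_\infty$ be the largest entry of $C$, and put
$$\Gamma:=\max_{j,j',\ell,\ell'}\big(C_{j\ell}+C_{j'\ell'}-C_{j\ell'}-C_{j'\ell}\big)\le2\Vert C\Vert_\infty .$$
We exclude the trivial case $\Gamma=0$.

**Lemma 5.2 (Transport losses relative to the entropy).** *For $a\in\Delta^\circ$, the function $U_a:=W_\gamma(\cdot,a)-\gamma\omega$ satisfies, on $\Delta^\circ$ and along tangent directions,*
$$0\preceq\nabla^2U_a\preceq\gamma\sinh^2\!\Big(\frac{\Gamma}{4\gamma}\Big)\nabla^2\omega .$$
*Moreover, for all $j,j'$,*
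$$\min_\ell(C_{j\ell}-C_{j'\ell})\le\partial_jU_a-\partial_{j'}U_a\le\max_\ell(C_{j\ell}-C_{j'\ell}).$$

The lemma is proved in Appendix C. Convexity of $U_a$ is already shown in [1].

**Theorem 5.3 (Barycenters without truncation).** *Let $0\le\alpha<1/d$, and let $\delta>0$ be any constant for which $p=F-f_1$ satisfies (1.2) on $\mathcal Y$. Starting from the uniform histogram, an $\varepsilon$-optimal barycenter is found with*
$$O\left(\Big(1+\sqrt{\frac\delta\gamma}+\frac{\delta^{1/3}\Gamma^{2/3}}{\gamma}\Big)\log\Big(2+\frac{\Vert C\Vert_\infty}\varepsilon\Big)\right)$$
*synchronized queries. One may always take $\delta=\gamma\sinh^2(\Gamma/4\gamma)$, and the leading factor is then $O(\cosh(\Gamma/4\gamma))$.*

*Proof.* Put $U=\frac1n\sum_iU_{a_i}$, so that $F=U+\gamma\omega$ and $p=U-U_{a_1}$. Lemma 5.2 gives $\mu=\gamma$ and the stated value of $\delta$. The intervals in that lemma have length at most $\Gamma$. Hence $|\partial_jp-\partial_{j'}p|\le\Gamma$, and $\zeta=2\Gamma$ is admissible.

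For uniform $x_0$,
$$B_0=U(x_0)-U(x^\star)\le\sup\operatorname{osc}(\nabla U)\le\Vert C\Vert_\infty .$$
Now apply Theorem 3.4. For the last claim, put $t=\Gamma/4\gamma$. Since $t^2\le2\cosh t$, we have $(t\sinh t)^{2/3}\le2^{1/3}\cosh t$. ∎

The corresponding factor in [1] is $1+\sqrt{(1+\alpha^{-1})M_\alpha/\gamma}$, where $M_\alpha$ is the $\ell_1$ curvature of $p$ on $\Delta^\alpha$. Since $\Vert u\Vert_1^2\le u^\top\nabla^2\omega(x)u$, Theorem 5.3 also applies with $\delta=M_{\alpha/2}$.

With the worst-case $\delta$, the Bregman gradient bound has the factor $\cosh^2(\Gamma/4\gamma)$, and ours is its square root. Both are exponential in $1/\gamma$, so this comparison matters at high accuracy and does not supersede [20].

## 6. Conclusion

Bounded variation of the communicated gradient can replace truncation in entropy geometry. Together with relative curvature similarity, it determines the dimension-free query complexity up to absolute constants.

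The lower bound has three limitations. It uses a very large dimension, so faster rates are not excluded for a fixed dimension or truncation level. It concerns value and gradient queries, not arbitrary messages between agents. Finally, its instances are not transport losses, so we do not claim that Theorem 5.3 is optimal for barycenters.

# Appendix

## A. Proofs of the convergence results

### A.1. Proof of Lemma 3.1

Write $\Vert s\Vert_v^2=\sum_js_j^2/v_j$. Any $u,u'\in\Delta$ with $u,u'\ge v/2$ belong to $\mathcal Y$. Taylor's formula for $\omega$ gives $\mathrm{KL}(u'\Vert u)\le\Vert u'-u\Vert_v^2$ for such points, and hence
$$|D_p(u',u)|\le\delta\Vert u'-u\Vert_v^2.\tag{A.1}$$

For a vector $f$ with $\operatorname{osc}(f)\le\zeta$, define $s_f:=v\,(f-\langle f,v\rangle)/(8\delta)$. Its entries sum to zero, and $|s_f|\le v/8$ because $\zeta\le\delta$. Moreover,
$$\langle f,s_f\rangle=\frac{\operatorname{Var}_v(f)}{8\delta},\qquad\Vert s_f\Vert_v^2=\frac{\operatorname{Var}_v(f)}{64\delta^2}.$$
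All points used below are at least $\frac58v$, so (A.1) applies to them.

Apply the mean value theorem to $u\mapsto p(u+s_h)-p(u)$ on the segment $[a,b]$. It yields a point $\bar a$ of the segment such that $w:=\nabla p(\bar a+s_h)-\nabla p(\bar a)$ satisfies
$$\langle w,b-a\rangle=\langle h,s_h\rangle+D_p(b+s_h,b)-D_p(a+s_h,a)\ge\frac{3}{32\delta}\operatorname{Var}_v(h).$$
This proves the second inequality of the lemma. Assumption 2.1 gives $\operatorname{osc}(w)\le\zeta$.

For the first inequality, expand the divergences to obtain
$$\langle w,s_w\rangle=D_p(\bar a+s_w,\bar a)+D_p(\bar a,\bar a+s_h)-D_p(\bar a+s_w,\bar a+s_h).$$
By (A.1), the right side is at most $3\delta(\Vert s_w\Vert_v^2+\Vert s_h\Vert_v^2)$. Thus $\operatorname{Var}_v(w)\le\frac38(\operatorname{Var}_v(w)+\operatorname{Var}_v(h))$, which implies the claim. ∎

### A.2. Proof of Lemma 3.2

Take $w$ from Lemma 3.1 with $a=y$ and $b=v^+$. The claim is invariant under adding a constant to $h$, so we may assume $\langle h,v\rangle=\langle w,v\rangle=0$. Then $|h_j|,|w_j|\le\zeta$. Also $\eta\zeta\le1/10$, by (3.3) and $\zeta\le\delta$. Define
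$$\pi_j:=1-\frac{v_j}{v_j^+}=\frac{\tau(z_j-v_j)}{v_j^+},\qquad Q:=\sum_j\pi_j(z_j-v_j),\qquad V:=\operatorname{Var}_v(h).$$
Every term of $Q$ is nonnegative.

*The gain from damping.* We have $\sum_jv_j^+\pi_j=0$, $z-v^+=(1-\tau)(z-v)$ and $\tau z\le v^+$. Therefore
$$\sum_jz_j\pi_j=(1-\tau)Q\ge\tfrac34Q,\qquad\sum_jz_j\pi_j^2\le Q .$$
Put $E_j=\exp(-\eta h_j)-1$. By $\log t\le t-1$, the left side of the lemma is at most
$$\sum_jz_j\big(E_j+\eta h_j-\pi_j-\pi_jE_j\big).$$
We use $-\pi_jE_j\le\frac14\pi_j^2+E_j^2$. Since $|\eta h_j|\le1/10$, we also have $E_j+\eta h_j+E_j^2\le2\eta^2h_j^2$. The left side of the lemma is thus at most
$$2\eta^2\sum_jz_jh_j^2-\tfrac12Q.\tag{A.2}$$

*Change of weights.* Let $\lambda=12\eta^2\zeta^2/\tau$, so that $\tau\lambda\le1$. Let $J=\{j:z_j>(1+\lambda)v_j\}$. For $j\in J$ we have $\pi_j\ge\tau\lambda/(1+\tau\lambda)\ge\tau\lambda/2$, and so
$$\sum_{j\in J}(z_j-v_j)\le\frac{2Q}{\tau\lambda}.$$
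For both $f=h$ and $f=w$ it follows that
$$\eta^2\sum_jz_jf_j^2\le\eta^2(1+\lambda)V+\eta^2\zeta^2\sum_{j\in J}(z_j-v_j)\le\eta^2(1+\lambda)V+\frac Q6=:W.\tag{A.3}$$

*Closing the estimate.* For $|t|\le1/2$, the inequality $\log u\ge1-1/u$ gives
$$z_j\log\frac{z_j}{x_j}\ge z_j\log(1+t)+z_j-(1+t)x_j\ge(1+t)(z_j-x_j)-z_jt^2 .$$
Take $t=\eta w_j$, sum over $j$, and use (A.3). This yields
$$\eta\langle w,z-x\rangle\le\mathrm{KL}(z\Vert x)+W .$$
Since $v^+-y=\tau(z-x)$, Lemma 3.1 and (3.3) give
$$\eta^2(1+\lambda)V\le11\big(\delta\eta\tau+12\delta\zeta^2\eta^3\big)\,\eta\langle w,z-x\rangle\le\tfrac13\big(\mathrm{KL}(z\Vert x)+W\big).$$
Substituting this into the definition of $W$ shows that $2W\le\mathrm{KL}(z\Vert x)+Q/2$. By (A.3), the expression (A.2) is at most $\mathrm{KL}(z\Vert x)$. ∎

### A.3. One-step estimate and rates

Abbreviate $D(u)=\mathrm{KL}(x^\star\Vert u)$ and $\operatorname{gap}(u)=\Phi(u)-\Phi^\star$, and suppress the iteration index.

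**Lemma A.1 (One-step estimate).** *Under Assumptions 2.1 and 2.2, with $\zeta\le\delta$ and (3.3), steps 1–4 of Algorithm 1 satisfy*
$$\frac\eta\tau\operatorname{gap}(v^+)+D(\widehat x)+(1+\eta\mu)D(v^+)\le\frac{\eta(1-\tau)}\tau\operatorname{gap}(v)+D(x)+D(v)+\eta\xi .$$

*Proof.* Take $s$ and $e$ from (3.2). Put $g=\nabla p(v^+)+s$ and $Z=\sum_jz_j\exp(-\eta h_j)v_j/v_j^+$. By (3.2) and step 4,
$$\eta(g-e)=\eta h-\log\frac zx=\log\frac x{\widehat x}+\log\frac v{v^+}-(\log Z)\mathbf 1 .$$
Pair the middle expression with $z$ and the last one with $x^\star$. Lemma 3.2 says that the first pairing is at most $-\log Z$. Since $\langle e,z-x^\star\rangle\le\xi$, we get
$$\eta\langle g,z-x^\star\rangle\le D(x)-D(\widehat x)+D(v)-D(v^+)+\eta\xi .$$

Next apply Assumption 2.2 at $v^+$, with comparison points $x^\star$ and $v$ and weights $\tau$ and $1-\tau$. Since $v^+-(1-\tau)v=\tau z$,
$$\operatorname{gap}(v^+)-(1-\tau)\operatorname{gap}(v)\le\tau\langle g,z-x^\star\rangle-\tau\mu D(v^+).$$
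Multiply this by $\eta/\tau$ and combine the two inequalities. ∎

*Proof of Lemma 3.3.* Since $\mathcal K\ge1$, we have $\eta\le1/(10\mathcal K\mu)$. Together with (1.3), this gives (3.3). Multiplying Lemma A.1 by $(1-\tau)\mu/2$ yields
$$\operatorname{gap}(v_{k+1})+\frac\mu2\big[(1-\tau)D(\widehat x_k)+(1+\tau)D(v_{k+1})\big]\le(1-\tau)\mathcal L_k+\tau\xi .$$
The function $D$ is convex, so $D(x_{k+1})\le(1-\tau)D(\widehat x_k)+\tau D(v_{k+1})$. The left side is therefore at least $\mathcal L_{k+1}$. Unroll the recursion from $\mathcal L_0=B_0$. ∎

*Proof of Proposition 5.1.* Since $A_k\ge1/\delta$, we have $\tau_k\le\eta_k/A_k\le1/10$ and $\delta\eta_k\tau_k\le1/100$. Thus (3.3) holds. Lemma A.1 telescopes to
$$A_K\operatorname{gap}(v_K)\le\operatorname{gap}(x_0)/\delta+2D(x_0).$$
Each step either increases $A_k$ by $\frac1{10}(\delta\zeta^2)^{-1/3}$ or increases $\sqrt{A_k}$ by at least $1/(21\sqrt\delta)$. One of these alternatives occurs at least $K/2$ times. Hence
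$$A_K\ge\min\Big\{\frac{K}{20(\delta\zeta^2)^{1/3}},\ \frac{K^2}{42^2\delta}\Big\},$$
which proves the proposition. ∎

### A.4. The case $\zeta>\delta$

We adapt the argument of [7] to a nonconvex $p$. Start from $v_0=x_0$, and let $v_{k+1}$ minimize
$$\langle\nabla p(v_k),u\rangle+q(u)+\delta\,\mathrm{KL}(u\Vert v_k).$$
The iterates are positive, for the reason given in Section 3.1.

Put $R=\delta\omega-p$. Then $0\le D_R(u,v_k)\le2\delta\,\mathrm{KL}(u\Vert v_k)$ for all $u\in\mathcal X$, by continuity at the boundary. The optimality condition reads
$$\nabla R(v_k)-\nabla R(v_{k+1})\in\nabla p(v_{k+1})+\partial q(v_{k+1}).$$
Assumption 2.2 and the three-point identity give, with $a=\mu/(2\delta)$,
$$\Phi(v_{k+1})-\Phi(u)+(1+a)D_R(u,v_{k+1})\le D_R(u,v_k).$$
The choice $u=v_k$ shows that the objective values are nonincreasing. Now take $u=x^\star$, multiply by $(1+a)^k$, and sum over $k$. This gives
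$$\operatorname{gap}(v_K)\le\frac{aD_R(x^\star,x_0)}{(1+a)^K-1}\le\frac{B_0}{(1+a)^K-1}.$$
Thus $K\ge(1+2\delta/\mu)\log(1+B_0/\varepsilon)$ suffices. ∎

## B. Proof of the lower bound

### B.1. Construction

**Parameters.** Let $c_1$ be a small absolute constant, and assume $\mathcal K\ge1/c_1$. Set
$$T=\lfloor c_1\mathcal K\rfloor,\qquad S=\lfloor\log_8(1/\varrho)\rfloor-1,\qquad L=\frac\delta3,\qquad G=\min\Big\{\frac\zeta{24},\,\mu T\Big\},\qquad\theta=\frac G{132\mu T}.$$
Then $S,T\ge1$ and $\theta\le1/132$. For sufficiently small $c_1$,
$$\frac{L\theta}{G}\Big(\frac1T+\theta^2\Big)=\frac{\delta}{396\mu T^2}+\frac{\delta G^2}{3\cdot132^3\mu^3T^3}\ge200.\tag{B.1}$$
Indeed, if $\mathcal K=\sqrt{\delta/\mu}$, the first summand is at least $1/(396c_1^2)$. Otherwise $\mathcal K^3\le\delta\zeta^2/\mu^3$ and $\mathcal K\le\delta/\mu$, so
$$\frac{\delta G^2}{\mu^3T^3}\ge\min\Big\{\frac1{576c_1^3},\frac1{c_1}\Big\}.$$
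Note that (B.1) implies $L\ge100G/\theta$.

**Blocks.** Split $d=mS$ coordinates into blocks $I_1,\dots,I_S$ of size $m$, and put $I_0=\emptyset$. Write $x(I)=\sum_{j\in I}x_j$. Choose masses $s_i=8^{1-i}s_1$ that sum to one, and let
$$\mathcal X=\{x\in\Delta:\ x(I_i)=s_i\text{ for all }i\}.$$
Let $x_0\in\mathcal X$ be uniform on each block. Below, $o(1)$ refers to $m\to\infty$ with all other parameters fixed. It is uniform over methods.

**Labels.** For each coordinate $j$ and each $t\le T$, draw an independent label $\chi_{j,t}$. It equals $0$ with probability $\theta^2$ and is a uniform sign otherwise. Put
$$\sigma_{j,t}=\chi_{j,t}\prod_{t'<t}|\chi_{j,t'}|,\qquad\beta_t=1-\frac t{2T},\qquad\nu=m^{-1/8}.$$

**Affine pieces.** For $i\le S$ and $t\le T$, define $g_{i,t}\in[-2G,2G]^d$ and $b_{i,t}\in\mathbb R$ by
$$(g_{i,t})_j=\begin{cases}G\big(\sigma_{j,t}+\theta\beta_t|\sigma_{j,t}|-\theta\big),&j\in I_i,\\ -\frac G4\,\sigma_{j,T},&j\in I_{i-1},\\ 0,&\text{otherwise,}\end{cases}\qquad b_{i,t}=8G\theta s_1\mathbf 1_{\{i=1\}}-3tG\nu .$$
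For $u\in\mathbb R^d_+$, let
$$H_i(u)=\max\Big\{0,\ \max_t\big(\langle g_{i,t},u\rangle+b_{i,t}\big)\Big\}.$$

**Smoothing.** Let $\psi(g)=L\log(1+g/L)$, applied coordinatewise, and define
$$\phi_i(u)=\max_{w\in\mathbb R^T_+,\ \sum_tw_t\le1}\Big\{\Big\langle\psi\Big(\sum_tw_tg_{i,t}\Big),u\Big\rangle+\sum_tw_tb_{i,t}\Big\}.\tag{B.2}$$
On $[-2G,2G]$ we have
$$|\psi|\le3G,\qquad|\psi'-1|\le4G/L,\qquad0\le g-\psi(g)\le4G^2/L .$$
It follows that $\phi_i\ge0$ and
$$H_i(u)-\frac{4G^2}L\,u(I_{i-1}\cup I_i)\le\phi_i(u)\le H_i(u).\tag{B.3}$$

**Clipping.** Let $c(t)=t/(1+\sqrt m\,t)$, applied coordinatewise. It satisfies $c(t)\le m^{-1/2}$ and $0\le t-c(t)\le\sqrt m\,t^2$. The hard correction is
$$p(x)=\sum_{i=1}^S\phi_i\big(c(x)\big)+6G\sum_j\big(x_j-c(x_j)\big).$$
Clipping prevents a method from learning labels by concentrating a query on a few coordinates. The second term restores convexity.

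### B.2. Regularity

**Lemma B.1.** *For every choice of labels, $p$ is nonnegative, convex, continuous on $\Delta$, and continuously differentiable on $\Delta^\circ$. It satisfies both inequalities of Assumption 2.1 on $\Delta^\circ$.*

*Proof.* Nonnegativity and continuity are immediate. Each $\phi_i$ is a maximum of affine functions and is therefore convex.

Let $\mathrm{kl}(a,b)=a\log(a/b)-a+b$. For $a>0$ and $|g|<L$,
$$a\psi(g)=\min_{b>0}\{gb+L\,\mathrm{kl}(a,b)\},$$
with minimizer $b=a/(1+g/L)$. The minimax theorem applies to (B.2), because the weights range over a compact convex set. For positive $u$ it gives
$$\phi_i(u)=\inf_{u'>0}\Big\{H_i(u')+L\sum_{j\in I_{i-1}\cup I_i}\mathrm{kl}(u_j,u'_j)\Big\}.$$
Hence $L\sum_{j\in I_{i-1}\cup I_i}u_j\log u_j-\phi_i(u)$ is a supremum of affine functions.

Every coordinate occurs in at most two of the $\phi_i$. So both $\phi:=\sum_i\phi_i$ and $2L\omega-\phi$ are convex on the positive orthant. Since their sum is smooth, $\phi$ is continuously differentiable there. It satisfies
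$$D_\phi(u',u)\le2L\sum_j\mathrm{kl}(u'_j,u_j),\qquad|\partial_j\phi|\le6G .$$

The function $\widetilde\phi(u)=\phi(u)-6G\sum_ju_j$ is convex, with partial derivatives in $[-12G,0]$. Since $c$ is concave, $p=\widetilde\phi\circ c+6G\sum_jx_j$ is convex. Its partial derivatives are
$$c'(x_j)\,\partial_j\phi\big(c(x)\big)+6G\big(1-c'(x_j)\big)\in[-6G,6G].$$
Gradient differences therefore have oscillation at most $24G\le\zeta$.

It remains to bound $D_p$. We have $0<c'\le1$ and $0<(\log c)'(t)\le1/t$. Therefore
$$\mathrm{kl}\big(c(a),c(b)\big)=\int_b^ac'(t)\log\frac{c(t)}{c(b)}\,dt\le\int_b^a\log\frac tb\,dt=\mathrm{kl}(a,b).$$
Also $|c''(t)|\le1/t$, so $|D_c(a,b)|\le\mathrm{kl}(a,b)$. Consequently,
$$D_p(x',x)=D_\phi\big(c(x'),c(x)\big)+\sum_j\partial_j\widetilde\phi\big(c(x)\big)D_c(x'_j,x_j)\le(2L+12G)\,\mathrm{KL}(x'\Vert x).$$
Finally, $2L+12G\le3L=\delta$. ∎

### B.3. A query reveals one level

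Number the pairs $(i,t)$ lexicographically by $k=1,\dots,ST$. Let $\mathcal F_k$ be generated by the method's random seed and by the labels $\{\chi_{j,t}:j\in I_i\}$ of the first $k$ pairs.

Define $p^{[k]}$ in the same way as $p$, but with the weights of all later pairs set to zero in (B.2). This function is $\mathcal F_k$-measurable, and the proof of Lemma B.1 shows that it is differentiable. Put
$$Y_i(x):=-\sum_{j\in I_i}c(x_j)\,\sigma_{j,T}.$$

**Lemma B.2.** *Let $k\le ST$, and let $x\in\Delta$ be $\mathcal F_{k-1}$-measurable. With probability at least $1-4(ST+1)m^{-1/4}$, we have $p=p^{[k]}$ in a neighborhood of $x$, and $|Y_S(x)|\le\nu$.*

*Proof.* Let $k$ correspond to $(i,t)$, and put $u=c(x)$. Then $\sum_ju_j^2\le m^{-1/2}$. Conditionally on $\mathcal F_{k-1}$, the labels of distinct coordinates are independent, and $Y_S(x)$ has mean zero.

By Chebyshev's inequality and a union bound, the following holds with the stated probability: $|Y_S(x)|\le\nu$, and every $\langle g_{i',t'},u\rangle$ is within $G\nu$ of its conditional mean. We work on this event.

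*Later blocks.* Let $i'>i$. Every entry of $g_{i',t'}$ has nonpositive conditional mean, because the signs $\sigma$ occurring in it have conditional mean zero and $\beta_{t'}\le1$. Hence
$$\langle g_{i',t'},u\rangle+b_{i',t'}\le-2G\nu .$$
So $H_{i'}$ vanishes near $u$. Since $0\le\phi_{i'}\le H_{i'}$, so does $\phi_{i'}$.

*The current block.* Let $t'>t$, and let $A$ be the set of $j\in I_i$ whose first $t-1$ labels are nonzero. The vector $g_{i,t}-g_{i,t'}$ vanishes outside $A$, and its entries are bounded by $3G$ in absolute value. On $A$ they have conditional mean
$$G\theta\Big[\beta_t(1-\theta^2)-\beta_{t'}(1-\theta^2)^{t'-t+1}\Big]\ge G\theta(1-\theta^2)\Big(\frac1{2T}+\theta^2\beta_{t+1}\Big)\ge\frac{G\theta}4\Big(\frac1T+\theta^2\Big).$$
By (B.1), this is at least $50G^2/L$.

At any admissible $w$, consider moving weight from $t'$ to $t$ in (B.2). Since $|\psi'-1|\le4G/L$, the derivative of the maximand in this direction is at least
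$$\langle g_{i,t}-g_{i,t'},u\rangle-\frac{12G^2}Lu(A)+3G\nu\ \ge\ \frac{38G^2}Lu(A)+G\nu .$$
This bound is positive and uniform in $w$, so the derivative remains positive near $u$. Every maximizer therefore has $w_{t'}=0$ there. ∎

### B.4. Near-optimal points must find the last level

**Lemma B.3.** *With probability $1-o(1)$, we have $B_0\le9G\theta s_1$, and every $x\in\mathcal X$ with $Y_S(x)<4\theta s_S$ satisfies $\Phi(x)-\Phi^\star\ge G\theta s_S/2$.*

*Proof.* Since $p\ge0$, we have $\mu\,\mathrm{KL}(x^\star\Vert x_0)\le\Phi^\star$, and thus $B_0\le p(x_0)$. All entries of all $g_{i,t}$ have nonpositive mean. The law of large numbers and (B.3) give $p(x_0)\le8G\theta s_1+o(1)$ with probability $1-o(1)$. This proves the first claim.

*A comparison point.* Let $x^\sharp\in\mathcal X$ be proportional, on each block, to
$$\lambda_j=\prod_{t=1}^T\frac{|\chi_{j,t}|\,(1-8\theta\chi_{j,t})}{1-\theta^2}.$$
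These variables are independent, identically distributed and bounded, with mean one. Under the law tilted by $\lambda_j$, the labels of $j$ are independent signs with mean $-8\theta$. Also
$$\mathbb E[\lambda_j\log\lambda_j]\le T\big(-\log(1-\theta^2)+64\theta^2\big)\le66T\theta^2=\frac{G\theta}{2\mu}.$$
By the law of large numbers, with probability $1-o(1)$ the point $x^\sharp$ is well defined and $\max_jx^\sharp_j=O(1/m)$. Then $\sum_j(x_j^\sharp-c(x^\sharp_j))=o(1)$. On an event of probability $1-o(1)$ we also have, for all $i$ and $t$,
$$\sum_{j\in I_i}c(x^\sharp_j)\sigma_{j,t}=-8\theta s_i+o(1),\qquad\mu\sum_{j\in I_i}x^\sharp_j\log\frac{x^\sharp_j}{x_{0,j}}\le\frac{G\theta s_i}2+o(1).\tag{B.4}$$
This event does not depend on $x$.

*Improving one block.* Let $x$ be as in the lemma. Write $Y_i=Y_i(x)$ and set $Y_0:=32\theta s_1$. With this convention, for every $i$,
$$H_i\big(c(x)\big)=G\max\Big\{0,\ \frac{Y_{i-1}}4+\max_t\Big(\sum_{j\in I_i}c(x_j)\big(\sigma_{j,t}+\theta\beta_t|\sigma_{j,t}|-\theta\big)-3t\nu\Big)\Big\}.$$
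Let $i\ge1$ be the first index with $Y_i<4\theta s_i$. Then $Y_{i-1}/4\ge8\theta s_i$.

Obtain $x'\in\mathcal X$ from $x$ by replacing block $i$ with the corresponding block of $x^\sharp$. Only $H_i$ and, if $i<S$, $H_{i+1}$ are affected. Using the piece $t=T$ for $x$, and (B.4) for $x'$, we get
$$H_i\big(c(x)\big)\ge G\Big(\frac{Y_{i-1}}4-Y_i-\theta s_i\Big)-o(1),\qquad H_i\big(c(x')\big)\le G\Big(\frac{Y_{i-1}}4-8\theta s_i\Big)+o(1).$$
The term $H_{i+1}$ increases by at most $\frac G4(8\theta s_i-Y_i)+o(1)$. The sum of the affected terms therefore decreases by at least
$$G\Big[\tfrac34(8\theta s_i-Y_i)-\theta s_i\Big]-o(1)\ge2G\theta s_i-o(1).$$

Three corrections remain.

- By (B.3), passing from $H$ to $\phi$ in the affected terms loses at most $44G^2s_i/L\le G\theta s_i/2$.
- The clipping penalty increases by at most $o(1)$.
- Block $i$ contributes a nonnegative amount to $\mathrm{KL}(x\Vert x_0)$, because $x(I_i)=x_0(I_i)$. By (B.4), $q$ increases by at most $G\theta s_i/2+o(1)$.

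Hence $\Phi(x)-\Phi(x')\ge G\theta s_i-o(1)$, uniformly in $x$. For large $m$ this is at least $G\theta s_S/2$. ∎

### B.5. Proof of Theorem 4.1

Lemma B.1 shows that every instance in the construction satisfies Assumptions 2.1 and 2.2.

Consider a method with at most $ST-1$ queries, and run it while answering its $k$th query with $p^{[k]}$. In this run the $k$th query is $\mathcal F_{k-1}$-measurable, and the output $\bar x$ is $\mathcal F_{ST-1}$-measurable. Apply Lemma B.2 to each of these points.

With probability $1-o(1)$, all answers agree with those of $p$. By induction on the queries, the run then coincides with the true run on $p$. On the same event, $Y_S(\bar x)\le\nu<4\theta s_S$ for large $m$.

Lemma B.3 now shows that, with probability $1-o(1)$,
$$\Phi(\bar x)-\Phi^\star\ge\tfrac12\,8^{1-S}G\theta s_1>8^{-S-1}B_0\ge\varrho B_0 .$$
Fix $m$, independently of the method, so that this probability is at least $1/2$. Averaging over the labels gives one fixed $p$ for which the inequality holds with probability at least $1/2$ over the method's seed.

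Finally, $T\ge c_1\mathcal K/2$ and $S\ge\frac13\log_8(1/\varrho)$. Thus $ST>c_0\mathcal K\log(1/\varrho)$ with $c_0=c_1/13$. ∎

## C. Proof of Lemma 5.2

We use two published facts.

1. On $\Delta^\circ$, the function $W_\gamma(\cdot,a)$ is smooth. The optimal plan has the form $\pi_{j\ell}=\exp((f_j+g_\ell-C_{j\ell})/\gamma)$, and $\nabla_xW_\gamma(x,a)=f$ up to a constant (see [1, 23]).
2. Hopf's inequality [21]: if a positive stochastic matrix $P$ satisfies $P_{j\ell}P_{j'\ell'}\le e^{\Theta}P_{j\ell'}P_{j'\ell}$ for all indices, then $\operatorname{osc}(Ph)\le\tanh(\Theta/4)\operatorname{osc}(h)$ for every $h$.

*Gradient bound.* The row constraints give, up to a common constant,
$$\partial_jU_a=f_j-\gamma\log x_j=-\gamma\log\sum_\ell\exp\big((g_\ell-C_{j\ell})/\gamma\big).$$
Comparing the sums for $j$ and $j'$ term by term proves the second claim.

*Curvature bound.* The column constraints express $x$ as a function of $f$:
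$$x_j=\sum_\ell a_\ell\,\frac{\exp((f_j-C_{j\ell})/\gamma)}{\sum_{j'}\exp((f_{j'}-C_{j'\ell})/\gamma)} .$$
Let $P=\operatorname{diag}(x)^{-1}\pi$ and $P^*=\operatorname{diag}(a)^{-1}\pi^\top$. Differentiation gives
$$\frac{\partial x}{\partial f}=\frac1\gamma\operatorname{diag}(x)\,(I-PP^*).$$

The operator $PP^*$ is self-adjoint and positive semidefinite in $L^2(x)$. Both of its factors satisfy Hopf's condition with $\Theta=\Gamma/\gamma$. Its eigenvalues on mean-zero vectors therefore lie in $[0,\tanh^2(\Gamma/4\gamma)]$. It follows that
$$\frac{\operatorname{Var}_x(h)}{\gamma\cosh^2(\Gamma/4\gamma)}\le h^\top\frac{\partial x}{\partial f}\,h\le\frac{\operatorname{Var}_x(h)}\gamma .$$

On tangent directions, the inverse of $\partial x/\partial f$ is $\nabla_x^2W_\gamma$, and the inverse of the form $\operatorname{Var}_x$ is $\nabla^2\omega(x)$. Inverting the last display gives
$$\gamma\nabla^2\omega\preceq\nabla_x^2W_\gamma\preceq\gamma\cosh^2(\Gamma/4\gamma)\,\nabla^2\omega .$$
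Subtracting $\gamma\nabla^2\omega$ completes the proof. ∎
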